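# Sufficient components for standardized data: *d* factors can require *d*²/4 components

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Sparse principal component regression, as implemented in SuffPCR, scales every gene to unit variance, extracts $d$ components without consulting the phenotype, and regresses on them. Its theory assumes a Gaussian $d$-factor model with equal noise variances, a structure that standardization destroys. We ask how much of that theory any method of this form can retain.

**Results:** Suppose that no combination of the factors loads on a single gene. In the worst case over the model, a method that chooses linear components from the standardized predictors alone needs exactly $N=\lfloor (d+2)^2/4\rfloor$ of them to predict optimally, even if it knows the population correlation matrix. With that knowledge and $k\le N$ components, the best guaranteed expected share of the predictable variance is exactly $k/N$. With $d$ components the guarantee is at most $4/(d+3)$, even for arbitrarily strong factors. Conversely, suppose the factor strengths are bounded above and below and the leverages are bounded away from one. Then a polynomial-time method with $O(d^2)$ components has prediction error $O_P(d^4s^2\log p/n)$ for $s$ active genes, and an exhaustive version attains $O_P(s\log p/n)$.

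**Availability:** No data or code are used. The theorems are proved in the Appendix.

## 1 Introduction

Expression levels of different genes vary on very different scales, so analysts routinely divide each gene by its standard deviation. They then compress the genes into a few components and use these to predict a phenotype. If $d$ latent factors drive both the genes and the phenotype, it is natural to expect that $d$ well-chosen components will do.

Ding, Zentner and McDonald [8] build SuffPCR on this expectation. Their Theorem 1 states a prediction error of $O_P((s^2+d)\log p/n)$ for $n$ patients and $p$ genes, of which $s$ are active. Its assumptions make the covariance a rank-$d$ matrix plus a multiple of the identity. Their algorithm, however, is described for the correlation matrix [8, Section 2.3].

We show that the guarantee cannot be carried over to standardized input. No other penalty, threshold or estimator of the subspace helps, because the information needed to choose $d$ components can be absent from the standardized data. The remedy is to use more components, and we determine exactly how many.

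### 1.1 Recent related work

SuffPCR rests on Fantope projection and selection [17], which can estimate the sparse leading eigenspace of a correlation matrix [13]. Those results do not address whether that eigenspace predicts well. Principal components approximate factors when the factors dominate the noise [14], and prediction bounds for factor regression are given in [6]. Unequal noise variances can be corrected when the loadings are incoherent [19]. Kelner et al. [12] show that unit-variance scaling can harm the lasso in factor models. Their remedy is a rescaled lasso, which selects variables using the response.

The closest work concerns identification in factor analysis. Anderson and Rubin [2] prove that the noise variances are identified if, after any row is deleted, the loadings still contain two disjoint submatrices of rank $d$. Identification holds generically when there are enough variables [3], and solutions with surplus factors are described in [15]. Wilson and Worcester [18] exhibit two three-factor solutions for six variables. These results say when identification holds or fails. We know of no earlier determination of how extensive the failure can be. Any two solutions differ in at most $2d$ noise variances, but the whole family of solutions turns out to involve quadratically many.

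### 1.2 Contributions

Throughout, we work in the Gaussian factor model of [8] and assume that every combination of factors loads on more than $q$ genes, where $1\le q\le d$. Define

$$
N(d,q)=\max_{b\in\{2,3,\dots\}} b\,\{d-(b-2)q\},\qquad\text{so that}\qquad N(d,1)=\left\lfloor \frac{(d+2)^2}{4}\right\rfloor . \tag{1}
$$

This number is of order $d^2/q$.

1. We prove that the optimal predictors compatible with one correlation matrix span at most $N(d,q)$ dimensions, and we attain the bound for every $d$ and $q$.
2. We deduce the exact minimax share of predictable variance retained by $k$ components chosen from the correlation matrix. The impossibility half holds at every sample size and needs no computational assumption.
3. Under quantitative versions of the assumptions, we show that $N(d,q)$ components suffice for consistency. With $O(d^2/q)$ components and fixed $d$, we recover the rate stated in [8] in polynomial time.
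4. We obtain the sharp bound on the number of unidentified noise variances in minimum-rank factor analysis.

Section 2 gives a small example and our method. Section 3 builds the extremal examples, Section 4 states the theorems, and Section 5 discusses their scope.

**Notation.** We write $\mathrm{col}(A)$ for the column space of $A$, $\Pi_W$ for the orthogonal projector onto $W$, and $\mathbb R^T$ for the vectors supported on $T$. The *weight* of a vector is its number of nonzero entries. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The data matrix $\mathbf X$ is $n\times p$, and $S=\mathbf X^\top\mathbf X/n$. With $D=\mathrm{diag}(\Sigma)$ and $\hat D=\mathrm{diag}(S)$, put

$$
R=D^{-1/2}\Sigma D^{-1/2},\qquad \tilde{\mathbf X}=\mathbf X\hat D^{-1/2},\qquad \hat R=\tilde{\mathbf X}^\top\tilde{\mathbf X}/n .
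$$

## 2 Motivation and methodology

The generative model of [8] is

$$
X=Au+\sigma_x\xi,\qquad Y=\Theta^\top u+z. \tag{2}
$$

Here $u\sim\mathrm N(0,I_d)$, $\xi\sim \mathrm N(0,I_p)$ and the centred Gaussian variable $z$ are independent, and $A$ has singular values $\lambda_1\ge\dots\ge\lambda_d>0$. Thus $\Sigma=AA^\top+\sigma_x^2I$ and $\mathbb E[Y\mid X]=X^\top\beta^*$ with $\beta^*=\Sigma^{-1}A\Theta$. As $\Theta$ varies, $\beta^*$ ranges over $\mathrm{col}(A)$. On the raw scale, therefore, the first $d$ principal components suffice for every phenotype.

After standardization,

$$
R=M+\Psi,\qquad M=D^{-1/2}AA^\top D^{-1/2},\qquad \Psi=\sigma_x^2D^{-1},
$$

and the optimal coefficient vectors form the space $R^{-1}\mathrm{col}(M)$. Conversely, consider any decomposition $R=M+\Psi$ with $M\succeq0$ of rank $d$ and $\Psi\succ0$ diagonal. It arises from (2) with $\sigma_x=1$ and $AA^\top=\Psi^{-1/2}M\Psi^{-1/2}$.

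For an example, take nine genes in three modules of three. Let the correlation be $0.35$ within a module and $-0.20$ between modules. Choose any one module. Give its genes noise variance $0.10$ and all other genes noise variance $0.65$.

On vectors that are constant within modules, with the chosen module listed first, $M=R-\Psi$ acts as

$$
\frac1{20}\begin{pmatrix}32&-12&-12\\-12&21&-12\\-12&-12&21\end{pmatrix}.
$$

This matrix is positive semidefinite, with kernel spanned by $(3,4,4)$. The two contrasts within the chosen module have eigenvalue $0.55$, and the contrasts within the other modules have eigenvalue zero. So each choice gives a four-factor model.

In each model, every contrast within the chosen module is the optimal predictor of some phenotype. Raw variances would reveal the chosen module, but standardized data have the same law under all three choices. The three spaces of optimal predictors together span $\mathbb R^9$, so four factors require nine components. Table 1 shows how the requirement grows.

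| $d$ | 1 | 2 | 3 | 4 | 5 | 10 | 15 | 30 |
|---|---|---|---|---|---|---|---|---|
| Raw data | 1 | 2 | 3 | 4 | 5 | 10 | 15 | 30 |
| Standardized, $q=1$ | 2 | 4 | 6 | 9 | 12 | 36 | 72 | 256 |
| Standardized, $q=2$ | 1 | 4 | 6 | 8 | 10 | 24 | 45 | 144 |

*Table 1. Worst-case number of components needed for optimal prediction. When $q>d$, the number is $d$.*

### 2.1 Prediction with standardized components

A *standardized reduction with $k$ components* is a measurable, possibly randomized, map from $\tilde{\mathbf X}$ to a subspace $\hat W\subseteq\mathbb R^p$ of dimension at most $k$. Its *efficiency* is

$$
\mathrm{eff}=1-\min_{w\in\hat W}\frac{\|\hat D^{-1/2}w-\beta^*\|_\Sigma^2}{\|\beta^*\|_\Sigma^2}.
$$

This is the share of predictable variance that the components retain for a new patient. Since the model is Gaussian, no nonlinear function of the components retains more. We also allow $n=\infty$, meaning that the map receives $R$ and that $\hat D=D$.

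The definition covers SuffPCR on standardized input at any tuning values chosen without $Y$. It also covers correlation PCA and maximum likelihood factor scores. For correlation PCA with one factor, the worst-case loss has a closed form.

**Proposition 1.** *Let $d=1$ with at least two active genes, and let $\mu>1$ be the largest eigenvalue of $R$. The leading eigenvector of $R$ has efficiency greater than $\mu/(1+\mu)$. For every $\mu>1$, this bound is approached as the number of active genes grows.*

*Proof.* Write $M=ll^\top$ and $m=\mu-1$. The leading eigenvector is $w_j=l_j/(m+l_j^2)$. The numbers $\pi_j=l_jw_j$ sum to one and lie in $[0,1/\mu)$.

Since $\|w\|^2=(1-\sum_j\pi_j^2)/m$, this component explains variance $m/\{\mu(1-\sum_j\pi_j^2)\}$ of $u$. All genes together explain $\tau/(1+\tau)$, where

$$
\tau=\sum_j\frac{l_j^2}{1-l_j^2}=\sum_j\frac{m\pi_j}{1-\mu\pi_j}\le\frac{m}{1-\mu x},\qquad x=\max_j\pi_j .
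$$

Hence $\mathrm{eff}\ge(1-x)/(1-\sum_j\pi_j^2)\ge1/(1+x)>\mu/(1+\mu)$. Any such $\pi$ is realized by $l_j^2=m\pi_j/(1-\pi_j)$. For sharpness, let $\pi_1\uparrow1/\mu$ and spread the remaining mass over many genes. ∎

### 2.2 Sufficient standardized components

Our method fits a diagonal-plus-low-rank decomposition of $\hat R$, which may well be the wrong one. It then adds one direction for each gene on which the fit cannot be trusted.

To find those genes we use volumetric spanners [11, 4]. A *spanner* of a finite family of vectors is a subfamily that represents every member with a coefficient vector of Euclidean norm at most one. A family of rank at most $r$ has a spanner of size at most $3r$ (Lemma 3). Removing representative subsets repeatedly to gain robustness is the peeling idea of [1]. Step 1 below is covariance thresholding [5], and steps 2–3 adapt maximal-volume approximation [10] so as to avoid the diagonal.

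**Algorithm 1.** Input: $\tilde{\mathbf X}$, the responses, $d$, $q$, and $\eta=c_0\sqrt{\log p/n}$ for a large absolute constant $c_0$.

1. Obtain $K$ from $\hat R$ by setting to zero the off-diagonal entries of size at most $\eta$.
2. Put $\kappa=5(d+1)^2\eta$ and $J_1=J_2=\emptyset$. Add one index to each set, or remove one from each, as long as some such move at least doubles $|\det K_{J_1J_2}|/\kappa^{|J_1|}$. Keep the sets disjoint and of size at most $d+1$.
3. For $j,l\notin J_1\cup J_2$, set $F_{jl}=K_{jJ_2}K_{J_1J_2}^{-1}K_{J_1l}$. For all other pairs, set $F_{jl}=K_{jl}$. Put $r=5d$.
4. From the nonzero columns of $F$, repeatedly remove a spanner of size at most $3r$ of the columns that remain. Stop after $\lfloor(r+d)/q\rfloor+1$ rounds, or when none remain. Let $U$ be the set of removed indices.
5. Set $\hat W=K^{-1}\{\mathrm{col}(F)+\mathbb R^U\}$, or $\hat W=\{0\}$ if $K$ is singular or $\mathrm{rank}(F)>r$.
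6. Fit $\hat w\in\hat W$ by least squares on $\tilde{\mathbf X}$, and return $\hat\beta=\hat D^{-1/2}\hat w$.

## 3 Extremal examples

We now generalize the nine-gene example. Let $N=N(d,q)$ and $t,\psi>0$. We split $N$ genes into $b$ modules of equal size, and write $E_i$ for the coordinate projector onto module $i$. For a matrix $G$ specified below, define

$$
M_i=G+tE_i,\qquad \Psi_i=(t+\psi)I-tE_i,\qquad \Sigma^\circ=M_i+\Psi_i=G+(t+\psi)I. \tag{3}
$$

Model $i$ has covariance $\Psi_i^{-1/2}\Sigma^\circ\Psi_i^{-1/2}=I+\Psi_i^{-1/2}M_i\Psi_i^{-1/2}$. Any further genes are independent standard noise. All $b$ models have the same correlation matrix.

We must choose $G$ so that each $M_i$ is positive semidefinite of rank $d$, and every nonzero vector in $\mathrm{col}(M_i)$ has weight above $q$. We will use the identity

$$
b\{d-(b-2)q\}=2d+(b-2)(d-bq). \tag{4}
$$

### 3.1 The case $d\ge2q-1$

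Let $b$ attain the maximum in (1), and let each module have $g=d-(b-2)q$ genes. By (4), either $b=2$ or $d\ge bq$. In both cases $g\ge2q-1$.

Let $P$ be the orthogonal projector of $\mathbb R^g$ onto the evaluations at $1,\dots,g$ of polynomials of degree less than $q$. A nonzero vector in its range has weight at least $g-q+1$. A nonzero vector in its kernel has weight at least $q+1$, by the Vandermonde determinant. Set

$$
G=(I_b-\alpha\mathbf 1\mathbf 1^\top)\otimes P,\qquad \alpha=\Big(b-1+\frac1{1+t}\Big)^{-1}.
$$

Then

$$
M_i=B_i\otimes P+t\,e_ie_i^\top\otimes(I_g-P),\qquad B_i=I_b+te_ie_i^\top-\alpha\mathbf 1\mathbf 1^\top. \tag{5}
$$

Because $\alpha\mathbf 1^\top(I_b+te_ie_i^\top)^{-1}\mathbf 1=1$, the matrix $B_i$ is positive semidefinite, with kernel spanned by $(I_b+te_ie_i^\top)^{-1}\mathbf 1$. Hence $M_i\succeq0$, and its rank is $(b-1)q+(g-q)=d$.

A vector $(x_1,\dots,x_b)\in\mathrm{col}(M_i)$ satisfies

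$$
x_l\in\mathrm{col}(P)\quad(l\ne i),\qquad \frac{Px_i}{1+t}+\sum_{l\ne i}x_l=0 .
$$

If only $x_i$ is nonzero, it lies in $\ker P$ and has weight at least $q+1$. Otherwise some $x_l$ has weight at least $g-q+1$, and a second block must be nonzero. The total weight is then at least $g-q+2\ge q+1$.

### 3.2 The case $q\le d<2q-1$

Here $N=2d$ by (4), and we use two modules of $d$ genes. Let $Q$ be an orthogonal matrix with no vanishing minor. Almost every element of $SO(d)$ qualifies. Set

$$
G=\begin{pmatrix}I&\sqrt{1+t}\,Q\\ \sqrt{1+t}\,Q^\top&I\end{pmatrix}.
$$

Then $M_i=L_iL_i^\top$, where

$$
L_1=\begin{pmatrix}\sqrt{1+t}\,Q\\ I\end{pmatrix},\qquad L_2=\begin{pmatrix}Q\\ \sqrt{1+t}\,I\end{pmatrix}.
$$

If $y$ has weight $a\ge1$, then $Qy$ has at most $a-1$ zeros. So $L_iy$ has weight at least $d+1\ge q+1$.

## 4 Theoretical guarantees

The exact results use only the first two of the following assumptions.

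- **B1.** The patients are independent draws from (2), with $\sigma_x>0$ and $\Theta\ne0$. The matrix $A$ has rank $d$ and at most $s$ nonzero rows.
- **B2.** Every nonzero vector in $\mathrm{col}(A)$ has weight at least $q+1$, where $1\le q\le d$.
- **B3.** For constants $\theta_\pm>0$, we have $\theta_-\le\lambda_d^2/\sigma_x^2\le\lambda_1^2/\sigma_x^2\le\theta_+$, and $\mathrm{Var}(Y)$ is bounded.
- **B4.** For some $\gamma>0$, every $x$ of weight at most $q$ satisfies $\mathrm{dist}(x,\mathrm{col}(A))\ge\gamma\|x\|$.

For $q=1$, B2 says that every leverage $(\Pi_{\mathrm{col}(A)})_{jj}$ is below one, and B4 bounds it by $1-\gamma^2$. Some such condition is necessary. If $A=e_j$, then $R=I$ for every $j$, and all $p$ components are needed.

**Theorem 1.** *Let $\mathcal M$ be a family of positive semidefinite matrices of rank $d$ with the same off-diagonal entries. Suppose every nonzero vector in each of their column spaces has weight above $q$, where $1\le q\le d$. Then*

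$$
\dim\sum_{M\in\mathcal M}\mathrm{col}(M)\le N(d,q),
$$

*and at most $N(d,q)$ diagonal entries vary over $\mathcal M$. Both bounds are attained for every $d$ and $q$.*

**Corollary 1.** *Suppose $d\ge1$ is the least rank of $M$ among decompositions $\Sigma=M+\Psi$ with $M\succeq0$ and $\Psi\succ0$ diagonal. Then at most $\lfloor(d+2)^2/4\rfloor$ entries of $\Psi$ vary among the decompositions of rank $d$. This is sharp for every $d$.*

**Theorem 2.** *Let $N=N(d,q)\le s\le p$ and $\delta>0$.*

*(a) There is a finite list of models satisfying B1–B2 with $\|\beta^*\|_\Sigma=1$, whose active parts do not depend on $n$ or $p$, with the following property. For every $n\le\infty$ and every standardized reduction with $k$ components,*

$$
\min_{\rm list}\ \mathbb E\,\mathrm{eff}\le\rho k,\qquad \rho=(1+\delta)/N .
$$

*Moreover, every estimator $\hat\beta\in\hat D^{-1/2}\hat W$, which may use the responses, satisfies*

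$$
\max_{\rm list}\ \mathbb E\,\tfrac1n\|\mathbf X(\hat\beta-\beta^*)\|^2\ge1-\rho k-o(1)\qquad(n\to\infty).
$$

*If $\rho k<1$, this error fails to tend to zero in probability for some model on the list.*

*(b) If $d\ge2q-1$, then for every $\theta>0$ the conclusions of (a) hold with $\rho=1/(N-q)$, for a list on which $\lambda_d^2/\sigma_x^2\ge\theta$.*

*(c) For $n=\infty$, with the supremum over randomized reductions with $k$ components,*

$$
\sup_{\hat W}\ \inf_{\text{B1–B2}}\ \mathbb E\,\mathrm{eff}=\min\{1,\ k/N\}.
$$

**Theorem 3.** *Assume B1–B4, and let $n,p\to\infty$.*

*(a) If $d,q,s,\theta_\pm,\gamma$ are fixed and known, and $\log p=o(n)$, then some standardized reduction with $N(d,q)$ components has efficiency tending to one in probability, uniformly over the class.*

*(b) Algorithm 1 uses polynomially many arithmetic operations and $O(d^2/q)$ components. If $d^4s^2\log p=o(n)$, then*

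$$
\tfrac1n\|\mathbf X(\hat\beta-\beta^*)\|^2=O_P\!\left(\frac{d^4s^2\log p}{\gamma^2n}\right).
$$

*(c) If $s$ is known and $s\log p=o(n)$, replacing steps 1–3 by an exhaustive fit gives error $O_P(s\log p/(\gamma^2n))$, again with $O(d^2/q)$ components.*

For $q=1$, $d\ge2$ and $\log p=o(n)$, the models in Theorem 2 satisfy assumptions A1–A6 of [8]. The conclusion of Theorem 1 of [8] therefore fails for every standardized reduction with fewer than $N$ components. Our results do not contradict it for the raw covariance matrix.

With $k=d$ and $q=1$, Theorem 2(b) bounds the worst-case efficiency by $d/(N-1)\le4/(d+3)$ at arbitrarily high signal-to-noise ratio. For the values $d=3$ and $d=15$ used in [8], the bounds are $3/5$ and $15/71$. For $d=1$, Proposition 1 shows that ordinary correlation PCA attains the minimax value $1/2$.

Each list in Theorem 2 is finite, so it satisfies B3–B4 for suitable constants. For those constants, Theorems 2(a) and 3(a) show that $N(d,q)$ is the exact number of components needed for consistency.

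## 5 Discussion

In the worst case over the model of [8], standardizing before an unsupervised reduction raises the number of sufficient components from $d$ to about $d^2/4$. The matrices in (3) share one covariance $\Sigma^\circ$. The same lower bound therefore applies to unstandardized data when the noise variances are unequal and unknown.

These are worst-case statements. Generic loadings on sufficiently many genes are identified [3], and we make no claim about how often expression data come close to our examples. The synthetic design of [8] has $d=3$ and groups of five genes, so $q=4>d$ and the obstruction is absent. Methods that use the phenotype to choose their components also fall outside Theorem 2.

We leave open whether exactly $N(d,q)$ components can achieve the rate in Theorem 3(c). Our proof of that rate uses a constant multiple of this number.

## Appendix: Proofs

We begin with a lemma comparing two decompositions. Fix $M_0\in\mathcal M$. For a set $T$ of genes, define

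$$
C(T)=\mathrm{col}(M_0)\cap\mathbb R^T,\qquad c(T)=\dim C(T),\qquad f(T)=2c(T)-|T|.
$$

The function $f$ is the deficiency that governs the packing of two bases in a matroid [9]. We have $C(U)+C(T)\subseteq C(U\cup T)$ and $C(U)\cap C(T)=C(U\cap T)$, so

$$
c(U\cup T)-c(U)\ge c(T)-c(U\cap T). \tag{6}
$$

The same inequality holds for $f$.

**Lemma 1.** *Let $M\in\mathcal M$, and let $T$ be the support of the diagonal matrix $\Delta=M-M_0$. Then $f(T)\ge0$, and for every set $U$,*

$$
c(U\cup T)-c(U)\ge\min\{q,|T\setminus U|\}.
$$

*Proof.* Write $M=LL^\top$ with $L$ of full column rank $d$. Let $Z\subseteq\mathbb R^d$ be the orthogonal complement of the rows of $L$ outside $T$. The matrix $H=L\Pi_ZL^\top$ is supported on $T\times T$, where it equals the Schur complement

$$
M_{TT}-M_{TT^c}M_{T^cT^c}^{+}M_{T^cT}.
$$

Its column space is $LZ=\mathrm{col}(M)\cap\mathbb R^T$, of dimension $d-\mathrm{rank}(M_{T^cT^c})$.

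Define $H_0$ from $M_0$ in the same way. Since $M$ and $M_0$ agree outside $T\times T$, both $H$ and $H_0$ have rank $c(T)$, and $H-H_0=\Delta$. Thus $|T|=\mathrm{rank}(\Delta)\le2c(T)$.

Let $x\in\mathbb R^T$ be nonzero and orthogonal to $C(T)$. Then $H_0x=0$, so $\Delta x=Hx\in\mathrm{col}(M)$. The vectors $x$ and $\Delta x$ have the same support, so $x$ has weight above $q$. It follows that any $q$ or fewer coordinates in $T$ are linearly independent functionals on $C(T)$.

The restriction of $C(T)$ to the coordinates $T\setminus U$ therefore has rank at least $\min\{q,|T\setminus U|\}$. Its kernel is $C(U\cap T)$. Now apply (6). ∎

**Proof of Theorem 1.** If $\mathcal M=\{M_0\}$, there is nothing to prove. Otherwise Lemma 1 gives a nonempty set on which $f\ge0=f(\emptyset)$. So the maximum $f^*\ge0$ of $f$ is attained on a nonempty set $T_0$, and $c(T_0)\ge1$.

Some nonzero vector in $C(T_0)$ vanishes on $c(T_0)-1$ prescribed coordinates of $T_0$. Its weight exceeds $q$, so $|T_0|\ge c(T_0)+q$; this is the Singleton bound. Equivalently,

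$$
c(T_0)\ge f^*+q. \tag{7}
$$

(If $q>d$, then (7) is impossible and $\mathcal M$ has one member. This justifies the caption of Table 1.)

Start with $U=T_0$. Adjoin to $U$, one at a time, the finitely many supports $T$ of the differences $M-M_0$. There are two kinds of step.

- If $|T\setminus U|\le q$, Lemma 1 shows that $c(U)$ grows by at least $|T\setminus U|$. So $f(U)$ does not decrease.
- If $|T\setminus U|>q$, then $c(U)$ grows by at least $q$. By (6) for $f$, the change in $f(U)$ is at least $f(T)-f(U\cap T)\ge-f^*$.

Let $m$ be the number of steps of the second kind. By (7), the final set $U$ satisfies

$$
d\ge c(U)\ge f^*+(m+1)q,\qquad f(U)\ge(1-m)f^*.
$$

Every $\mathrm{col}(M)$ lies in $W=\mathrm{col}(M_0)+\mathbb R^U$, and

$$
\dim W=d+|U|-c(U)=d+c(U)-f(U)\le2d+(m-1)f^*.
$$

If $m\le1$, this is at most $2d\le N(d,q)$. If $m\ge2$, it is at most $2d+(m-1)\{d-(m+1)q\}$, which is (4) with $b=m+1$. Hence $\dim W\le N(d,q)$. All varying diagonal entries lie in $U$, and $|U|\le\dim W$.

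For sharpness, take the matrices of Section 3. Since $M_i-M_l=t(E_i-E_l)$, all $N$ diagonal entries vary, and the column spaces together span $\mathbb R^N$. ∎

**Proof of Corollary 1.** Suppose $M=LL^\top$ has least rank and $e_j=Lx$ for some $x$. Then

$$
M-\frac{e_je_j^\top}{\|x\|^2}=L\Big(I-\frac{xx^\top}{\|x\|^2}\Big)L^\top
$$

is positive semidefinite of smaller rank, and the subtracted term can be added to $\Psi$. This is a contradiction, so Theorem 1 applies with $q=1$.

It remains to show that $d$ is the least rank for $\Sigma^\circ$ in Section 3.1 when $q=1$. There $G$ has entries $(1-\alpha)/g>0$ within modules and $-\alpha/g$ between modules, and $\alpha b>1$. Let $M=G+\Delta\succeq0$ with $\Delta$ diagonal.

Suppose every module contains a gene with $\Delta_{jj}\le0$. The indicator $x$ of these $b$ genes gives $x^\top Mx\le b(1-\alpha b)/g<0$, which is impossible. So $\Delta$ is positive throughout some module, and the corresponding $g\times g$ block of $M$ is positive definite.

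In the Schur complement of that block, the entries between distinct remaining modules are negative. Choose one gene from each of those modules. By the Perron–Frobenius theorem, the resulting positive semidefinite matrix of order $b-1$ has a simple smallest eigenvalue, so its rank is at least $b-2$. Therefore $\mathrm{rank}(M)\ge g+b-2=d$. ∎

The next lemma turns the examples into lower bounds. Let $\mathcal V_i=(\Sigma^\circ)^{-1/2}\mathrm{col}(M_i)$.

**Lemma 2.** *Suppose a finitely supported distribution on pairs $(i,w)$, with $w$ a unit vector in $\mathcal V_i$, satisfies $\mathbb E\,ww^\top\preceq\rho I$. Then the conclusions of Theorem 2(a) hold with this $\rho$.*

*Proof.* Couple the models as follows. Draw $Z\sim\mathrm N(0,I_N)$, let the active genes of model $i$ be $\Psi_i^{-1/2}(\Sigma^\circ)^{1/2}Z$, and use the same inactive genes in every model. The optimal predictors in model $i$ are exactly the variables $w^\top Z$ with $w\in\mathcal V_i$. So each pair $(i,w)$ specifies a model and a phenotype with $\|\beta^*\|_\Sigma=1$.

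The models differ only by positive rescalings of genes. Hence $\tilde{\mathbf X}$, $\hat W$ and the components of a new patient are identical across models.

Given the training predictors and the method's randomness, the efficiency is $\|\Pi w\|^2$. Here $w$ is padded with zeros, and $\Pi$ is a projector of rank at most $k$ that does not depend on $(i,w)$. Its average over $(i,w)$ is at most $\rho k$.

For the in-sample claim, stack the training copies of $Z$ into $\mathbf Z\in\mathbb R^{n\times N}$, and let $\Pi'$ project onto $\tilde{\mathbf X}\hat W$. The error is at least $\|(I-\Pi')\mathbf Zw\|^2/n$. The expectation of this quantity, averaged over $(i,w)$, is at least

$$
1-\rho k\,\mathbb E\|\mathbf Z\|^2/n,
$$

and $\mathbb E\|\mathbf Z\|^2/n\to1$ because $N$ is fixed. The quantity is also at most $\|\mathbf Zw\|^2/n$, so it is uniformly integrable. When $\rho k<1$, it therefore cannot tend to zero in probability for every pair. ∎

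**Proof of Theorem 2.** (a) In (3), take $\psi=t$ and let $t\to\infty$. In both constructions $G/t\to0$, so $M_i/t\to E_i$ and $\Sigma^\circ/t\to2I$. For gene $j$ in module $i$, let $w_j$ be the unit vector in the direction of $(\Sigma^\circ)^{-1/2}M_ie_j$. Then $w_j\in\mathcal V_i$ and $w_j\to e_j$. For a sufficiently large fixed $t$, the uniform distribution on these $N$ pairs satisfies Lemma 2 with $\rho=(1+\delta)/N$.

(b) Use the construction of Section 3.1. The matrix $\Sigma^\circ$ preserves $\mathbb R^b\otimes\mathrm{col}(P)$ and is scalar on its orthogonal complement. By (5),

$$
\mathcal V_i=(e_i\otimes\ker P)\oplus\mathcal H_i,\qquad \mathcal H_i\subseteq\mathbb R^b\otimes\mathrm{col}(P),\qquad\dim\mathcal H_i=(b-1)q .
$$

For each $i$, give mass $1$ to each vector of an orthonormal basis of $e_i\otimes\ker P$. Give mass $1/b$ to each vector of an orthonormal basis of $\mathcal H_i$. The weighted sum of the matrices $ww^\top$ is at most $I$, and the total mass is $b(g-q)+(b-1)q=N-q$. So Lemma 2 applies with $\rho=1/(N-q)$, for every $t$ and $\psi$.

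Now consider the nonzero eigenvalues of $\Psi_i^{-1/2}M_i\Psi_i^{-1/2}$. The second term of (5) contributes $t/\psi$. The first contributes the nonzero eigenvalues of a singular rank-one downdate of a $b\times b$ diagonal matrix whose entries are at least $1/(t+\psi)$. By interlacing, these are at least $1/(t+\psi)$. Taking $\psi=t^2$ and $t\le1$ gives $\lambda_d^2\ge1/(2t)$, which is arbitrarily large.

For $q=1$ and $d\ge2$, we also have $\lambda_1^2\ge(1+t-\alpha)/\psi>t/\psi\ge\lambda_d^2$ for all $t,\psi$. This is the strict inequality required by A4 of [8].

(c) The upper bound follows from (a) as $\delta\to0$. For the lower bound, let $\mathcal M$ contain the matrices $M$ of all models that satisfy B1–B2 and have correlation matrix $R$. By Theorem 1,

$$
\mathcal W(R)=R^{-1}\sum_{M\in\mathcal M}\mathrm{col}(M) \tag{8}
$$

has dimension $N'\le N$. It contains every optimal standardized coefficient vector. If $k\ge N'$, return $\mathcal W(R)$. Otherwise return a $k$-dimensional subspace of it, chosen uniformly with respect to the inner product $x^\top Ry$. The expected efficiency is then $k/N'\ge k/N$. ∎

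Two further lemmas prepare for Theorem 3. The first is known [4], and we include its short proof.

**Lemma 3.** *A finite family of vectors of rank at most $r$ has a spanner of size at most $3r$, computable in polynomially many operations.*

*Proof.* If there are at most $3r$ vectors, take them all. Otherwise work in their span. Choose a basis by Gram–Schmidt, always pivoting on the largest residual, and extend it arbitrarily to a set $B$ of size $3r$. Let $\Gamma=\sum_{i\in B}v_iv_i^\top$.

If some $j\notin B$ has $v_j^\top\Gamma^{-1}v_j>1$, adding it more than doubles $\det\Gamma$. The leverages of the resulting $3r+1$ vectors sum to at most $r$. Deleting the vector of least leverage multiplies the determinant by more than $2/3$. Each exchange therefore gains a factor $4/3$.

Let $\rho_l$ be the Gram–Schmidt pivot lengths. Every vector has $l$th coordinate at most $\rho_l$ in absolute value, so Hadamard's inequality gives $\det\Gamma\le\prod_l(3r\rho_l^2)$ at all times. Initially $\det\Gamma\ge\prod_l\rho_l^2$. The process thus stops after $O(r\log(2r))$ exchanges. At that point, the least squared norm of a coefficient vector for $v_j$ is $v_j^\top\Gamma^{-1}v_j\le1$. ∎

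**Lemma 4.** *Let $M$ have rank at most $d$, with $\mathrm{dist}(x,\mathrm{col}(M))\ge\gamma\|x\|$ for every $x$ of weight at most $q$. Let $F$ have rank at most $r$. Suppose $F-M=\Delta+E$, with $\Delta$ diagonal and $\|E\|\le\varepsilon$. If $U$ is produced by step 4 and $W=\mathrm{col}(F)+\mathbb R^U$, then*

$$
\|(I-\Pi_W)M\|\le4\varepsilon/\gamma .
$$

*Proof.* The matrix $\Delta$ is within $\varepsilon$ of a matrix of rank at most $r+d$. So $T=\{j:|\Delta_{jj}|>\varepsilon\}$ has at most $r+d$ elements.

Fix $j\notin U$. If column $j$ of $F$ is zero, let $B=\emptyset$. Otherwise that column survived all $\lfloor(r+d)/q\rfloor+1$ rounds. The removed spanners are disjoint, so one of them, $B$, meets $T$ in at most $q-1$ genes. In either case there is a vector $x$ supported on $B\cup\{j\}$ with $x_j=1$, $\|x_B\|\le1$ and $Fx=0$.

Thus $\Delta x+Ex=-Mx$. Let $y$ be the restriction of $\Delta x$ to $\{j\}\cup(B\cap T)$. It has weight at most $q$, and

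$$
\|y+Mx\|\le\|(\Delta x)_{B\setminus T}\|+\|Ex\|\le3\varepsilon .
$$

Hence $|\Delta_{jj}|\le\|y\|\le3\varepsilon/\gamma$. Finally, $I-\Pi_W$ annihilates $F$ and the columns of $\Delta$ indexed by $U$. So $\|(I-\Pi_W)M\|\le3\varepsilon/\gamma+\varepsilon$, and $\gamma\le1$. ∎

**Proof of Theorem 3.** Take $\sigma_x=1$ without loss of generality. Constants $c,C$ depend only on the bounds in B3. Let $J$ be the set of active genes, and put

$$
\tilde\Sigma=\hat D^{-1/2}\Sigma\hat D^{-1/2},\qquad \tilde M=\hat D^{-1/2}AA^\top\hat D^{-1/2}.
$$

Let $\|\cdot\|_{(2s)}$ denote the largest operator norm of a principal submatrix of order at most $2s$. Standard Gaussian covariance bounds [16] and a union bound give, with probability tending to one,

$$
\|\hat R-\tilde\Sigma\|_{\max}\le\eta,\qquad\|\hat R-R\|_{\max}\le\eta,\qquad\|\hat DD^{-1}-I\|\le\eta,
$$

$$
\|\hat R-\tilde\Sigma\|_{(2s)}\le C\sqrt{s\log p/n}.
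$$

We work on this event. On it, the eigenvalues of $\hat D$ and $\tilde\Sigma$ lie in $[c,C]$, and $\mathrm{col}(\tilde M)$ satisfies B4 with $c\gamma$ in place of $\gamma$.

*Part (a).* Let $\mathcal A_p$ be the compact set of loading matrices allowed by B1–B4. For $A\in\mathcal A_p$, write $R(A)$ for its correlation matrix and $\mathcal B(A)=D^{1/2}\mathrm{col}(A)$ for its space of optimal standardized coefficients. Choose $\hat W$ of dimension at most $N$ to minimize

$$
\sup\big\{\|(I-\Pi_{\hat W})\Pi_{\mathcal B(A')}\|:\ A'\in\mathcal A_p,\ \|R(A')-\hat R\|_{\max}\le\eta\big\}.
$$

Minimizing over a finite $1/n$-net of subspaces makes this choice measurable, at a cost of at most $1/n$. The true loading matrix is among the $A'$, and $\hat DD^{-1}\to I$. So it suffices to show that the minimum tends to zero uniformly.

Suppose it does not. After relabelling genes and passing to a subsequence, the true matrices $A_n$ are supported on the first $s$ genes and converge to some $A_\infty\in\mathcal A_s$. Let $W_\infty=\mathcal W(R(A_\infty))$, as in (8). There are then $A_n'\in\mathcal A_p$ with $\|R(A_n')-R(A_n)\|_{\max}\le2\eta$ for which $\|(I-\Pi_{W_\infty})\Pi_{\mathcal B(A_n')}\|$ stays away from zero.

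For $j>s$, let $a_j'$ be row $j$ of $A_n'$. Column $j$ of $A_n'A_n'^\top$ lies in $\mathrm{col}(A_n')$ and is within $C\eta\sqrt s$ of $\|a_j'\|^2e_j$. By B4,

$$
\|a_j'\|^2\le C\eta\sqrt s/\gamma\to0 .
$$

At most $s$ of these rows are nonzero, so together they vanish in the limit. Along a further subsequence, the first $s$ rows converge to some $A_\infty'\in\mathcal A_s$ with $R(A_\infty')=R(A_\infty)$. Since $\lambda_d$ is bounded below, $\mathcal B(A_n')$ converges to $\mathcal B(A_\infty')\subseteq W_\infty$. This is a contradiction.

*The fit in part (b).* Thresholding leaves $K-I$ supported on $J\times J$, with $\|K-\tilde\Sigma\|_{\max}\le2\eta$. Hence $\|K-\tilde\Sigma\|\le2s\eta$.

The objective in step 2 starts at one and never exceeds $\max\{1,(\sqrt{d+1}/\kappa)^{d+1}\}$. So there are $O(d\log n)$ moves. Together with Lemma 3, this proves the claim about running time.

Suppose step 2 ends with $|J_1|=d+1$. No removal doubles the objective, so Cramer's rule gives $\|K_{J_1J_2}^{-1}\|_{\max}<2/\kappa$. The least singular value of $K_{J_1J_2}$ is then at least $\kappa/\{2(d+1)\}=2.5(d+1)\eta$. But $J_1$ and $J_2$ are disjoint, so this block is within $2(d+1)\eta$ of the singular matrix $\tilde M_{J_1J_2}$. This contradiction shows that $|J_1|\le d$.

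The matrix $F$ consists of a block of rank at most $d$, bordered by at most $2d$ rows and $2d$ columns. So $\mathrm{rank}(F)\le5d$. No addition doubles the objective, so the Schur determinant formula gives $|F_{jl}-K_{jl}|<2\kappa$ for $j\ne l$. Also, $F$ is supported on $J\times J$. We have therefore shown that

$$
\|K-\tilde\Sigma\|\le\varepsilon,\qquad F-\tilde M=\Delta+E,\quad \Delta\text{ diagonal},\quad\|E\|\le\varepsilon, \tag{9}
$$

with $\varepsilon=3s\kappa=O(d^2s\sqrt{\log p/n})$.

*The fit in part (c).* Consider matrices $K=F+\Psi$, where $\Psi$ is diagonal and $F$ is symmetric of rank at most $d$ with at most $s$ nonzero rows. Choose one that minimizes $\|\hat R-K\|_{(2s)}$ to within $1/n$, and put $r=d$.

The matrix $\tilde\Sigma$ is a candidate. Moreover, $K-\tilde\Sigma$ is diagonal outside one block of order at most $2s$, so its operator norm equals its $(2s)$-norm. Thus (9) holds with $E=K-\tilde\Sigma$ and $\varepsilon=C\sqrt{s\log p/n}$.

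*From the fit to prediction.* In both cases $\varepsilon\to0$, so $\|K^{-1}\|\le C$. With $W=\mathrm{col}(F)+\mathbb R^U$,

$$
\dim\hat W=\dim W\le r+3r\{(r+d)/q+1\}=O(d^2/q).
$$

Put $\tilde\beta=\hat D^{1/2}\beta^*$. Since $\Sigma\beta^*\in\mathrm{col}(A)$, assumption B3 lets us write $\tilde\Sigma\tilde\beta=\tilde My$ with $\|y\|\le C$. The vector $w=K^{-1}\Pi_W\tilde\Sigma\tilde\beta$ lies in $\hat W$, and

$$
w-\tilde\beta=K^{-1}\{(\tilde\Sigma-K)\tilde\beta-(I-\Pi_W)\tilde My\}.
$$

By (9) and Lemma 4, $\|w-\tilde\beta\|\le C\varepsilon/\gamma$.

The space $\hat W$ is supported on at most $s$ genes: those of $J$ in part (b), and the nonzero rows of $F$ in part (c). So $w-\tilde\beta$ has weight at most $2s$, and

$$
\|\tilde{\mathbf X}(w-\tilde\beta)\|^2/n\le\|\hat R\|_{(2s)}\|w-\tilde\beta\|^2\le C\varepsilon^2/\gamma^2 .
$$

Let $\epsilon$ be the vector of regression errors $Y_i-X_i^\top\beta^*$, which is independent of $\mathbf X$. Least squares gives

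$$
\|\mathbf X(\hat\beta-\beta^*)\|^2\le\|\tilde{\mathbf X}(w-\tilde\beta)\|^2+\|\Pi_{\tilde{\mathbf X}\hat W}\,\epsilon\|^2 .
$$

Given $\mathbf X$, the last term has mean at most $s\,\mathrm{Var}(Y)$. Dividing by $n$ and inserting the two values of $\varepsilon$ proves (b) and (c). ∎

## References

1. P. K. Agarwal, S. Har-Peled and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*, 2008.
2. T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Proc. Third Berkeley Symposium*, vol. 5, 1956.
3. P. A. Bekker and J. M. F. ten Berge. Generic global identification in factor analysis. *Linear Algebra Appl.*, 1997.
4. A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.
5. P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.
6. X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050.
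7. T. T. Cai, Z. Ma and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. arXiv:1305.3235. (The exhaustive fit in Theorem 3(c) is modelled on their search using sparse spectral norms.)
8. L. Ding, G. E. Zentner and D. J. McDonald. Sufficient principal component regression for pattern discovery in transcriptomic data. arXiv:2107.02150.
9. J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards B*, 1965.
10. S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.
11. E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *J. Mach. Learn. Res.*, 2016.
12. J. A. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
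13. J. Lei and V. Q. Vu. Sparsistency and agnostic inference in sparse PCA. *Ann. Statist.*, 2015.
14. H. Schneeweiss and H. Mathes. Factor analysis and principal components. *J. Multivariate Anal.*, 1995.
15. Y. Tumura and M. Sato. On the identification in factor analysis. *TRU Mathematics*, 1980.
16. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
17. V. Q. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NeurIPS*, 2013.
18. E. B. Wilson and J. Worcester. The resolution of six tests into three general factors. *Proc. Natl. Acad. Sci.*, 1939.
19. A. R. Zhang, T. T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 2022.
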